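# The Precision Complexity of Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *Stackelberg game* (SG) with unknown follower's payoffs, the leader can learn an optimal commitment by trying strategies and observing best responses. Bacchiocchi et al. [2025] showed that the number of bits in these strategies matters, and gave an algorithm that keeps it polynomial. We determine how small it can be. Consider $m$ leader's actions, $n$ follower's actions, and payoffs that are $L$-bit fractions, with $L\ge C\log\min\{m,n\}$. We prove that $\Theta(\min\{m,n\}^2L)$ bits are necessary and sufficient in the worst case. The lower bound holds for any number of samples, while the upper bound uses polynomially many when $m$ or $n$ is fixed. We then consider uniformly random $L$-bit fixed-point follower's payoffs, with $m\ge 20n^2\ln n$ and with $m$ and $L$ polynomially related. Here the threshold drops to $\Theta(L/m+\log m)$ bits, with polynomially many samples, but running time becomes an obstacle. For strategies written over a common denominator, we give a polynomial-time algorithm that uses $O(\sqrt L+L/m)$ bits. We prove that no polynomial-time algorithm succeeds with $L^{1/2-\epsilon}$ bits, unless worst-case lattice problems can be approximated within subexponential factors in polynomial time.

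## 1 Introduction

In a *Stackelberg game* (SG), a *leader* commits to a mixed strategy and a *follower* best responds to it. When the payoffs are known, an optimal commitment can be computed by linear programming [Conitzer and Sandholm, 2006]. When the follower's payoffs are unknown, the leader must learn one by querying strategies and observing the responses [Letchford et al., 2009, Peng et al., 2019].

Bacchiocchi et al. [2025] drew attention to a resource that earlier analyses treated as free: the *precision* of the queried strategies. Their algorithm controls it, but their bound on it is of order $m^6L$, where $m$ is the number of leader's actions and $L$ is the bit-complexity of the payoffs. They also describe a trade-off, caused by finite precision, between the number of samples and the termination probability. This leaves open how much precision is really needed, and what one pays for using less. To our knowledge, no lower bound on precision was known.

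Our first result settles the worst case. Let $n$ be the number of follower's actions, let $r:=\min\{m,n\}$, and assume $L\ge C\log r$. Then $\Theta(r^2L)$ bits are necessary and sufficient. Below this threshold, no number of samples helps. Above it, precision is useless: for $m\le n$, any algorithm can be brought down to $O(m^2L)$ bits with the same number of samples and the same success probability.

Our second result concerns random fixed-point follower's payoffs, with $m\ge20n^2\ln n$ and with $m$ and $L$ polynomially related. In this setting, the payoff differences can be recovered *exactly*, up to scale, from strategies far coarser than a single payoff. The threshold is $\Theta(L/m+\log m)$ bits, and polynomially many samples suffice to attain it.

Our third result shows that, in the same setting, precision does trade against *running time*. For strategies written over a common denominator, polynomial time can be achieved with $O(\sqrt L+L/m)$ bits. Under a standard assumption on lattice problems, the exponent $1/2$ cannot be lowered.

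For example, take $n=2$ and $m=L$. The worst case needs $\Theta(L)$ bits, and a random game needs $\Theta(\log L)$ bits. Under the lattice assumption, the best exponent for a polynomial-time leader using a common denominator in a random game is that of $\sqrt L$.

## 2 Preliminaries

We follow the model of Bacchiocchi et al. [2025]. An $m\times n$ SG, with $m,n\ge2$, has leader's actions $A_\ell=\{a_i\}_{i=1}^m$, follower's actions $A_f=\{a_j\}_{j=1}^n$, and utilities $u_\ell,u_f:A_\ell\times A_f\to\mathbb Q\cap[0,1]$. Given a strategy $p$ in the simplex $\Delta_m$, the follower plays a best response $a_f^\star(p)$. Ties are broken in favor of the leader, and then by lowest index. An *optimal commitment* maximizes $\sum_ip_iu_\ell(a_i,a_f^\star(p))$.

The *best-response region* $\mathcal P_j$ is the polytope of strategies to which $a_j$ is a best response. The *separating hyperplane* $H_{jk}$ is the set on which $a_j$ and $a_k$ give the follower the same utility. We write $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the all-ones vector.

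**Learning in Stackelberg games.** The leader knows $m$, $n$, $L$, and $u_\ell$, but not $u_f$. A *sample* is a call to $\texttt{Oracle}(p)$, which returns $a_f^\star(p)$, and we call $p$ a *query*. We restrict only the precision of queries. The final output may be arbitrarily precise, which makes our lower bounds stronger.

**On the representation of numbers.** The *bit-complexity* of a fraction is the total number of bits in its numerator and denominator. That of a vector is the maximum over its entries. This is the measure used by Bacchiocchi et al. [2025].

We also use a stricter measure. The *precision* of a strategy is $\log_2$ of the least common denominator of its entries. A strategy of precision $B$ has bit-complexity at most $2B+2$. A nonzero vector $x\in\mathbb Z_{\ge0}^m$ stands for the strategy $x/\|x\|_1$, whose precision is at most $\log_2\|x\|_1$.

All our upper bounds hold for precision, and hence for both measures. The lower bounds in Theorems 4.1 and 5.1 hold for bit-complexity, and hence also for both. The lower bound in Theorem 5.2 is proved only for precision.

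## 3 State of the art on the precision of commitments

### 3.1 The algorithm by Bacchiocchi et al. [2025]

The algorithm builds the best-response regions one at a time. It tests points close to the vertices of a candidate region. Whenever a test fails, it finds a new separating hyperplane by binary search. We use its guarantee as a black box.

**Theorem 3.1** (Bacchiocchi et al. [2025], Theorem 4.3 and Appendix F). *Suppose that both players' payoffs have bit-complexity at most $L$. For every $\zeta\in(0,1)$, there is an algorithm that, with probability at least $1-\zeta$, finds an optimal commitment using $\widetilde O\big(n^2\big(m^7L\log(1/\zeta)+\binom{m+2n}{m}\big)\big)$ samples.*

### 3.2 The precision used by the algorithm

In that analysis, vertices have bit-complexity at most $9m^2L$. Randomly drawn points have bit-complexity $O(m^3L+\log(1/\delta))$, where $\delta$ is the failure probability of one draw. Two nested stages of binary search raise the bound to $O(m^6L+m^3\log(1/\delta))$.

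The bound on vertices does not by itself say what a learner needs. A leader can compute a vertex without querying it, and many coarse queries can determine a very precise hyperplane. Section 4 shows that these options do not help in the worst case. Section 5 shows that they help a great deal in random games.

## 4 The precision needed in the worst case

Recall that $r=\min\{m,n\}$. In this section, both players' payoffs have bit-complexity at most $L$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds whenever $L\ge C\log_2r$.*

1. *There are two $m\times n$ SGs with the same $u_\ell$ such that every algorithm whose queries have bit-complexity at most $cr^2L$ fails on one of them with probability at least $1/2$, whatever its number of samples. If $r\ge7$, this holds even when an additive loss of $1/4$ is allowed, and one of the two SGs has a pure optimal commitment.*
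2. *Suppose that an algorithm finds an optimal commitment in $r\times n$ SGs with $N$ samples and probability $1-\zeta$. Then there is an algorithm for $m\times n$ SGs with the same guarantee on the success probability whose queries have precision at most $Cr^2L$. It uses $N$ samples if $m\le n$, and $\binom mn(N+1)$ samples otherwise.*

Together with Theorem 3.1, the second part gives precision $O(r^2L)$, independently of $\zeta$, with polynomially many samples when $m$ or $n$ is fixed.

### 4.1 A region that coarse strategies cannot reach

The lower bound rests on partial fractions. A sum of $s^2$ fractions with distinct prime denominators can exceed an integer by exactly the reciprocal of the product of those primes. We spread such a sum over $O(s)$ actions of each player. This produces a best-response region of positive volume in which every strategy has a coordinate that is positive but at most $2^{-\Omega(s^2L)}$. Coarse queries cannot tell whether the region exists.

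### 4.2 `Round-Query`

The upper bound replaces each query with a coarser one that no follower can distinguish from it.

**Lemma 4.2.** *For every rational $p\in\Delta_r$, there is $p'\in\Delta_r$ of precision $O(r^2L)$ such that $\texttt{Oracle}(p')=\texttt{Oracle}(p)$ in every $r\times n$ SG whose payoffs have bit-complexity at most $L$.*

The procedure `Round-Query` finds $p'$ by exhaustive search and uses no samples. We make no claim on its running time.

## 5 The precision needed in random games

An SG is *fixed-point* if $u_f(a_i,a_j)=U_{ij}/2^L$ with $U_{ij}\in\{0,\dots,2^L-1\}$. It is *random* if the $U_{ij}$ are independent and uniform. We let $W^{jk}\in\mathbb Z^m$ have entries $W_i^{jk}:=U_{ij}-U_{ik}$, so that $W^{jk}$ is normal to $H_{jk}$.

An algorithm *learns random SGs* if, for every $u_\ell$, it outputs an exactly optimal commitment with probability at least $9/10$, over $U$ and its own randomness. For random SGs we assume
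$$m\ge20n^2\ln n\qquad\text{and}\qquad2^L\ge200m^2.\tag{1}$$

**Theorem 5.1.** *Assume (1).*

1. *A deterministic algorithm learns random SGs with $\mathrm{poly}(m,L)$ samples and precision $O(L/m+\log m)$.*
2. *Every algorithm that learns random SGs, with any number of samples, needs queries of bit-complexity $\Omega(L/m)$. If $L\ge m^\epsilon$ for a fixed $\epsilon>0$ and $m$ is large enough, it needs $\Omega(L/m+\log m)$.*

The algorithm in Theorem 5.1 is not efficient, and the next theorem explains why. Recall that $\mathrm{SIVP}_\gamma$ asks for $d$ linearly independent vectors of a given $d$-dimensional lattice, whose maximum length is within a factor $\gamma$ of the smallest possible. A standard assumption in cryptography is that, for every $\epsilon>0$, it has no randomized polynomial-time algorithm with $\gamma=2^{d^{1-\epsilon}}$.

**Theorem 5.2.** *Assume (1).*

1. *A deterministic polynomial-time algorithm learns random SGs with precision $O(\sqrt L+L/m+\log m)$.*
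2. *Fix $\epsilon\in(0,1/2)$, and let $m(L)$ and $n(L)$ be polynomially bounded and efficiently computable. Suppose that a randomized polynomial-time algorithm learns random SGs for all large $L$ with precision at most $L^{1/2-\epsilon}$. Then $\mathrm{SIVP}_\gamma$ with $\gamma=2^{d^{1-\epsilon}}$ can be solved in the worst case in randomized polynomial time.*

We do not know whether the second part extends to queries whose entries have small but unrelated denominators.

### 5.1 `Coarse-Hyperplane`

Both upper bounds use one procedure, which learns a separating hyperplane $H_{jk}$ on a set of $d\ge2$ leader's actions. Relabel these actions $1,\dots,d$, and let $W\in\mathbb Z^d$ be the restriction of $W^{jk}$ to them. We call actions $1$ and $2$ the *pivots*.

We say that $W$ is *$R$-spanned* if the hyperplane $W^\perp$ is spanned by integer vectors of Euclidean length at most $R$.

The procedure maintains an estimate $\hat w$ of $w:=W/W_1$ with Euclidean error at most $\eta$. It measures vectors in the norm
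$$\|x\|_\star:=\sqrt{\|x\|_2^2+(x\cdot\hat w/\eta)^2}.$$
An integer vector that is short in this norm has small entries and hardly affects the follower's comparison between $a_j$ and $a_k$. With $d$ independent such vectors, a precise query can be replaced by a coarse one, with an error much smaller than $\eta$. This allows the procedure to halve $\eta$. When only $d-1$ such vectors remain, they span $W^\perp$ exactly.

Let $\lambda_t$ be the least radius, in this norm, of a ball that contains $t$ linearly independent integer vectors. The subroutine `Reduce` returns linearly independent $z_1,\dots,z_d\in\mathbb Z^d$ with $\|z_t\|_\star\le\alpha\lambda_t$. Exhaustive search achieves $\alpha=1$. The LLL algorithm achieves $\alpha=2^d$ in polynomial time (Fact C.1).

**Algorithm 1** `Coarse-Hyperplane`

**Require:** positive integers $d,\Gamma,R,\alpha$

1. Set $\rho\gets d\alpha^2R$, $S\gets32d\rho$, and $T\gets2(d+1)\Gamma^3$.
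2. Set $y^0\gets\mathbf 1+(d+1)\Gamma^2e_2$, and $y^i\gets y^0+e_i$ for $i=1,\dots,d$.
3. Set $\hat w\gets0$ and $\eta\gets d\Gamma$.
4. Compute $z_1,\dots,z_d$ with `Reduce`.
5. If $\max_t\|z_t\|_\star>2\alpha^2R$, **return** the normal to $\mathrm{span}(z_1,\dots,z_{d-1})$ whose first entry is $1$.
6. For each $i=0,\dots,d$, start from the interval $[0,T]$ and repeat the following while its length exceeds $\eta/(8d)$. Then let $\hat\tau_i$ be the midpoint of the final interval.
   - Let $\tau$ be the midpoint of the current interval.
   - Write $S(y^i+\tau e_1)$ in the basis $z_1,\dots,z_d$ and round each coefficient to a nearest integer. Call the resulting vector $x$.
   - If $\texttt{Oracle}(x)=a_j$, keep the lower half of the interval. Otherwise, keep the upper half.
7. Set $\hat w_i\gets\hat\tau_0-\hat\tau_i$ for $i=1,\dots,d$, set $\eta\gets\eta/2$, and go to Line 4.

**Lemma 5.3.** *Suppose that $W$ is $R$-spanned, that $\min\{W_1,-W_2\}\ge\|W\|_\infty/\Gamma>0$, and that every response is $a_j$ or $a_k$. Let $K:=\log_2(d\Gamma\alpha R)$. Then Algorithm 1 returns $W/W_1$ after $O(d(L+K)^2)$ samples of precision $O(K)$. With LLL, it runs in time $\mathrm{poly}(d,L,K)$. Every query satisfies $\sum_{i>2}x_i\le3x_2/\Gamma^2$.*

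The last property keeps the queries close to the edge between the pivots. We use it to keep the other follower's actions from interfering. The next lemma shows that a random hyperplane is spanned by vectors with about $L/d$ bits per entry.

**Lemma 5.4.** *Let $W_1,\dots,W_d$ be independent integers in $(-2^L,2^L)$, each taking every value with probability at most $2^{-L}$, and let $\Gamma\ge1$. The probability that $|W_1|\ge2^L/\Gamma$ and $W$ is not $R$-spanned is at most $2^L(18d\Gamma/R)^{d-1}$.*

The resulting precision is $O(L/d+\log\alpha+\log m)$. Exhaustive search allows $d=m$. With LLL, the best choice is $d\approx\min\{m,\sqrt L\}$.

### 5.2 Every learner must find a near-tie

Call a query $p$ a *near-tie* if $p_1>0$ and $|p\cdot W^{1k}|\le p_1$ for some $k\ne1$. Only such queries can reveal the last bit of $U_{11}$.

**Lemma 5.5.** *Assume (1), and let $u_\ell$ be $1$ at $(a_1,a_1)$ and $0$ elsewhere. An algorithm that learns random SGs queries a near-tie with probability at least $1/5$.*

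Both lower bounds follow from this lemma. With too few bits, near-ties do not exist. With somewhat more bits they exist, but finding one solves a short integer solution problem.

### 5.3 Individual games with two follower's actions

For $n=2$, Algorithm 1 is nearly optimal on each individual game. Let $W:=W^{12}$. Call a fixed-point SG *$Q$-identifiable*, for an integer $Q\ge1$, if the following holds. Whenever the vector $W'$ of another fixed-point SG satisfies
$$\operatorname{sign}(x\cdot W')=\operatorname{sign}(x\cdot W)\quad\text{for all }x\in\mathbb Z^m_{\ge0}\text{ with }\|x\|_1\le Q,$$
it is a positive multiple of $W$. Without this property, no number of queries of precision $\log_2Q$ can determine the separating hyperplane.

**Theorem 5.6.** *Let $n=2$ and let $Q$ be given. In every $Q$-identifiable fixed-point SG in which $W$ has entries of both signs, a deterministic algorithm finds the separating hyperplane, and hence an optimal commitment, with $\mathrm{poly}(m,L,\log Q)$ samples of precision $O(\log Q+\log m)$. With precision $O(\log Q+m)$, it runs in polynomial time.*

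Thus, for finding the hyperplane in such a game, unlimited samples save at most a constant factor and an additive $O(\log m)$ in precision.

## Appendix

Appendix A discusses related works, Appendix B contains the proofs, and Appendix C states the results on lattices that we use.

## A Related Works

**Learning in Stackelberg games.** The closest work is that of Bacchiocchi et al. [2025], discussed in Section 3. Letchford et al. [2009] introduced the problem, and Peng et al. [2019] proved an exponential lower bound on the number of samples. Haghtalab et al. [2022] learn exact optimal commitments in security games with bounded-precision payoffs. Bollini et al. [2026] study unknown follower's types under the same representation of numbers that we use.

**Small weights and halfspaces.** Lemma 4.2 adapts the classical determinant argument that bounds the weights of threshold functions [Muroga, 1971]. Frank and Tardos [1987] give a polynomial-time form of this kind of rounding, with a weaker bound on the number of bits. Håstad [1994] and Alon and Vu [1997] construct threshold functions that need large weights. Shevchenko and Zolotykh [1998] study the number of membership queries needed to learn a halfspace restricted to a grid. Our task differs in that the hyperplane itself must be recovered.

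**Lattices and number balancing.** The norm in Algorithm 1 is the one commonly used to find integer relations [Lenstra et al., 1982], and the rounding step is due to Babai [1986]. Here the vector defining the norm is unknown and is learned along the way. The hardness of finding small integer combinations that nearly vanish has been linked to lattice problems by Brakerski and Vaikuntanathan [2015], Hoberg et al. [2017], and Vafa and Vaikuntanathan [2025]. The digit-packing step in our reduction is a standard device of this kind. Our contribution is the link to learning commitments and the matching algorithm.

## B Omitted Proofs

### B.1 Proofs omitted from Section 4

**Proof of Theorem 4.1, part 1.** Let $L':=\lfloor L/4\rfloor$. Suppose first that $r\ge7$, and let $s:=\lfloor(r-3)/4\rfloor\ge1$.

*A tiny number.* If $C$ is large enough, Chebyshev's estimates give $s^2$ distinct primes $\pi_{ti}\in(2^{L'-1},2^{L'})$, for $t,i\in\{1,\dots,s\}$. Let $P$ be their product. Choose $b_{ti}\in\{1,\dots,\pi_{ti}-1\}$ with $b_{ti}P/\pi_{ti}\equiv1\pmod{\pi_{ti}}$, and set $\theta_{ti}:=b_{ti}/\pi_{ti}$. Then $P\sum_{t,i}\theta_{ti}\equiv1\pmod P$, so
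$$\sum_{t,i}\theta_{ti}=h+\frac1P\qquad\text{for an integer }0\le h<s^2.$$

*The region.* Name the first $2s+1$ coordinates of $p$ as $x_0,\dots,x_s,y_1,\dots,y_s$. Let $z$ be the sum of the remaining coordinates. For $i,t\in\{1,\dots,s\}$, define the linear forms
$$F_i:=x_i-x_0,\qquad F_{s+t}:=y_t-\sum_{i=1}^s\theta_{ti}x_i,\qquad F_0:=z+hx_0-\sum_{t=1}^sy_t.$$
They satisfy
$$F_0+\sum_tF_{s+t}+\sum_{t,i}\theta_{ti}F_i=z-\frac{x_0}P.\tag{2}$$
Let $\mathcal R$ be the set of $p\in\Delta_m$ with $|F_i(p)|\le z/(6s^2)$ for all $i=0,\dots,2s$.

There is a strategy with positive coordinates at which all the forms vanish. It satisfies the inequalities strictly, so $\mathcal R$ has positive volume.

On $\mathcal R$, identity (2) gives $|z-x_0/P|\le(1+s+s^2)z/(6s^2)\le z/2$. Hence $z\le2/P$. If $z=0$, then $x_0=0$ and all the forms vanish, which forces $p=0$. Therefore, every $p\in\mathcal R$ has a coordinate in $(0,2/P]$. Its bit-complexity is at least $s^2(L'-1)-1$, which exceeds $cr^2L$ for a small enough $c$.

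*The games.* For each $i=0,\dots,2s$ and each sign, create a follower's action with expected utility
$$\frac12+\frac1{4s^2}\Big(\pm F_i(p)-\frac z{6s^2}\Big).$$
This uses $4s+2\le n-1$ actions. The coefficients of the expression in parentheses are at most $2s^2$ in absolute value, so the payoffs lie in $[0,1]$. Their denominators are at most $24s^42^{L'}$, so their bit-complexity is at most $L$ when $C$ is large.

The last action $a_n$ always pays the follower $1/2$ in game $G$, and $0$ in game $G'$. Any remaining action pays $0$. In both games, the leader gets $1$ if the follower plays $a_n$, and expected utility $z/2$ otherwise.

In $G$, action $a_n$ is a best response exactly on $\mathcal R$. In $G'$, it is never a best response, since the two actions of any pair have positive average utility. The two games give the same responses outside $\mathcal R$. Thus, an algorithm with queries of bit-complexity at most $cr^2L$ has the same output distribution in both.

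The optimal value is $1$ in $G$. It is $1/2$ in $G'$, where a pure strategy attains it. An output outside $\mathcal R$ is worth at most $1/2$ in $G$. An output in $\mathcal R$ is worth at most $1/P<1/4$ in $G'$. One of these two cases has probability at least $1/2$, which proves the claim for $r\ge7$.

*Small $r$.* If $r\le6$, a bound of $\Omega(L)$ suffices. Let $D\in\{2^{L'},2^{L'}+1\}$. Follower's action $a_1$ pays $0$ in row $1$ and $1/D$ in the other rows. Action $a_2$ pays $1$ in row $1$ and $0$ in the other rows. All other actions pay $0$. The leader gets $1$ at $(a_1,a_1)$ and $0$ elsewhere.

A commitment is optimal exactly when $p_1=1/(D+1)$. A query of bit-complexity at most $L'$ has $p_1=0$ or $p_1>2^{-L'}$, so it gets the same response for both values of $D$. The algorithm therefore fails on one of the two games with probability at least $1/2$. ∎

**Proof of Lemma 4.2.** Let $M:=2^{2rL}$, and let $\mathcal A$ be the set of integer vectors in $[-M,M]^r$. After clearing denominators, the difference between two columns of either player's payoff matrix is a positive multiple of a vector in $\mathcal A$. It thus suffices to preserve the sign of $h\cdot p$ for all $h\in\mathcal A$.

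Consider the cone
$$\{x: h\cdot x\ge0\text{ for all }h\in\mathcal A\text{ with }h\cdot p\ge0\}.$$
It contains $p$ and lies in the nonnegative orthant. By Cramer's rule, its extreme rays are generated by integer vectors with entries at most $(rM)^{r-1}$. By Carathéodory's theorem, $p$ is a combination, with strictly positive coefficients, of at most $r$ such generators. Let $x$ be their sum.

If $h\cdot p=0$, then $h$ vanishes on the cone, so $h\cdot x=0$. If $h\cdot p>0$, then $h$ is nonnegative on all these generators and positive on at least one, so $h\cdot x>0$. The negative case is symmetric. Finally, $\|x\|_1\le r^2(rM)^{r-1}=2^{O(r^2L)}$, so we can take $p':=x/\|x\|_1$. ∎

**Proof of Theorem 4.1, part 2.** If $m\le n$, apply `Round-Query` to every query. The responses do not change.

Suppose that $m>n$. Some optimal commitment is a vertex of a region $\mathcal P_j$. Apart from nonnegativity, this region is defined by $n-1$ inequalities and one equality, so the vertex has at most $n$ positive coordinates.

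Run the given algorithm, with rounded queries and at most $N$ samples, on each set of $n$ leader's actions. Evaluate each output with one more rounded query, and return the best one. This is optimal whenever the run on a fixed set containing the support of that vertex succeeds. ∎

### B.2 Proofs omitted from `Coarse-Hyperplane`

**Proof of Lemma 5.3.** Let $w:=W/W_1$. The hypotheses give $w_1=1$, $w_2\le-1/\Gamma$, and $\|w\|_\infty\le\Gamma$. We show that $\|w-\hat w\|_2\le\eta$ at the start of every round. This is true initially. Whenever it is true, every vector $x$ satisfies
$$|x\cdot w|\le|x\cdot\hat w|+\eta\|x\|_2\le2\eta\|x\|_\star.\tag{3}$$

*The output is correct.* A vector $v\in W^\perp$ has $|v\cdot\hat w|\le\eta\|v\|_2$, and so $\|v\|_\star\le2\|v\|_2$. Since $W$ is $R$-spanned, $\lambda_{d-1}\le2R$. Thus $\|z_t\|_\star\le2\alpha R$ for all $t<d$.

Suppose that some $z_t$ with $t<d$ lies outside $W^\perp$. Together with the $d-1$ short vectors spanning $W^\perp$, it shows that $\lambda_d\le2\alpha R$. Then $\|z_d\|_\star\le2\alpha^2R$, and the test in Line 5 fails. Hence, if the algorithm returns, $z_1,\dots,z_{d-1}$ span $W^\perp$.

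*The error is halved.* Suppose that the algorithm does not return. For $y=y^i+\tau e_1$, the rounded vector satisfies
$$\|x-Sy\|_\star\le\tfrac12\sum_t\|z_t\|_\star\le\rho.$$
All entries of $y$ are at least $1$ and $S>\rho$. So $x$ has positive integer entries and is a valid query. By (3),
$$|x\cdot w/S-y\cdot w|\le\frac{2\eta\rho}S=\frac\eta{16d}.$$

Let $\tau_i:=-y^i\cdot w$. The bounds on $w$ give $\tau_i\in[0,T]$, and we have $y\cdot w=\tau-\tau_i$. Response $a_j$ implies $x\cdot w\ge0$, and hence $\tau_i\le\tau+\eta/(16d)$. Response $a_k$ implies $x\cdot w\le0$, and hence $\tau_i\ge\tau-\eta/(16d)$.

It follows that $\tau_i$ stays within $\eta/(16d)$ of the current interval, so $|\hat\tau_i-\tau_i|\le\eta/(8d)$. Since $w_i=\tau_0-\tau_i$, each entry of the new estimate has error at most $\eta/(4d)$. Its Euclidean error is therefore at most $\eta/2$.

*Termination.* In a round that does not return, some $z_t$ lies outside $W^\perp$, so $|z_t\cdot w|\ge1/W_1>2^{-L}$. By (3), $\eta>2^{-L}/(4\alpha^2R)$. Thus, there are $O(L+K)$ rounds, each with $d+1$ bisections of $O(L+K)$ steps. Every bisection starts from $[0,T]$, so $\hat w$ and $\eta$ always have bit-complexity $O(L+K)$. This gives the bound on the running time.

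*The queries.* We have $\|x\|_1\le S\|y\|_1+d\rho=2^{O(K)}$. Moreover, $x_i\le2S+\rho\le3S$ for $i>2$, while $x_2\ge S(d+1)\Gamma^2$. Hence $\sum_{i>2}x_i\le3x_2/\Gamma^2$. ∎

**Proof of Lemma 5.4.** Fix $W_1$ with $|W_1|\ge2^L/\Gamma$, and let $\Delta:=2^{L+1}d/R$.

Suppose that $W$ is not $R$-spanned. By Fact C.2, there is an integer vector $v=tW+\xi$, not a multiple of $W$, with $\|\xi\|_2<d/R$. By adding an integer multiple of $W$, we may assume that $0\le v_1<|W_1|$. The integers
$$W_iv_1-W_1v_i=W_i\xi_1-W_1\xi_i$$
have absolute value at most $\Delta$, and they are not all zero. They are all divisible by $g:=\gcd(v_1,W_1)$, so $g\le\Delta$.

Now fix a value of $v_1$ with $g\le\Delta$. For each $i\ge2$, the number $W_iv_1$ must be congruent modulo $W_1$ to one of the at most $3\Delta/g$ multiples of $g$ in $[-\Delta,\Delta]$. Each of these multiples determines $g$ residues of $W_i$ modulo $W_1$. Each residue class contains at most $3\Gamma$ integers in $(-2^L,2^L)$.

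The condition on $W_i$ therefore has probability at most $9\Delta\Gamma2^{-L}=18d\Gamma/R$, independently for $i=2,\dots,d$. A union bound over the fewer than $2^L$ values of $v_1$ concludes the proof. ∎

**Proof of Theorem 5.1, part 1, and Theorem 5.2, part 1.** For Theorem 5.1, take $d=m$ and $\alpha=1$. For Theorem 5.2, take $d=\min\{m,\lceil\sqrt L\rceil\}$ and $\alpha=2^d$. By (1), we have $d\ge3$ and $n^2\le m$. Set
$$\Gamma:=200m^2,\qquad R:=1800\,d\,\Gamma m^4\,2^{\lceil L/(d-1)\rceil}.$$
Fix a family $\mathcal I$ of at most $m^3$ sets of $d$ rows such that every three rows lie in one of the sets. Consider the following events.

- **(E1)** $|W_i^{jk}|\ge2^L/\Gamma$ for all $i$ and all $j\ne k$.
- **(E2)** For every ordered pair $j\ne k$, there is a row in which $U_{ij}>U_{ik}$ and both exceed all the other entries.
- **(E3)** For all $j\ne k$ and all $I\in\mathcal I$, the restriction of $W^{jk}$ to $I$ is $R$-spanned.

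Each inequality in (E1) fails with probability at most $3/\Gamma$. So (E1) fails with probability at most $(mn^2/2)(3/\Gamma)<0.01$.

A row has distinct entries with probability at least $1/2$. By symmetry, it serves a given pair in (E2) with probability at least $1/(2n^2)$. So (E2) fails with probability at most $n^2e^{-m/(2n^2)}\le n^{-8}<0.01$.

By Lemma 5.4, the probability that (E1) holds and (E3) fails is at most $n^2m^3/(100m^4)\le0.01$. Thus, all three events hold with probability more than $9/10$, and we assume that they do.

The algorithm first queries all pure strategies. Then, for each pair $j\ne k$, it tries as pivots every pair of rows whose responses are $a_j$ and $a_k$, respectively. For each choice of pivots, it runs Algorithm 1 on every $I\in\mathcal I$ that contains them. It aborts a run if a response other than $a_j$ or $a_k$ occurs, or if the run exceeds the bounds of Lemma 5.3.

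By (E1), (E3), and Lemma 5.3, every run that is not aborted returns the correct restriction of $W^{jk}$, normalized at the first pivot.

Now take as pivots the rows that (E2) provides for $(j,k)$ and $(k,j)$. For any third action $a_l$, (E1) gives $W_i^{jl}\ge2^L/\Gamma$ at both pivots. By the last property in Lemma 5.3, every query satisfies
$$x\cdot W^{jl}\ge2^Lx_2\big(1/\Gamma-3/\Gamma^2\big)>0.$$
So $a_l$ is never played, and no run with these pivots is aborted. These runs cover all rows, and thus determine $W^{jk}$ up to a positive factor.

The algorithm now knows all the best-response regions, and it finds an optimal commitment by solving $n$ linear programs. It makes polynomially many runs, with precision $O(\log(d\Gamma\alpha R))=O(L/d+\log\alpha+\log m)$. The two choices of $d$ and $\alpha$ give the two claims. ∎

### B.3 Proofs omitted from Section 5.2

**Proof of Lemma 5.5.** Pair each matrix $U$ with the matrix $U'$ obtained by flipping the last bit of $U_{11}$. This pairing preserves the uniform distribution. It changes each $p\cdot W^{1k}$ by $\pm p_1$, and it does not affect comparisons between other actions. So a query that is not a near-tie for $U$ gets the same response under $U$ and $U'$.

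Let $\mathcal E$ be the event that $U_{11}+2\le U_{12}$ and that $a_1$ is the unique best response in some row $i>1$. By (1), the first condition has probability at least $0.45$. The second is independent of it and has probability at least $1-e^{-(m-1)/(2n)}\ge0.99$. Hence $\Pr[\mathcal E]\ge0.44$.

On $\mathcal E$, the optimal value $\max\{p_1:p\in\mathcal P_1\}$ lies strictly between $0$ and $1$ under both $U$ and $U'$. We claim that the two values differ. Take an optimal $p$ for the matrix with the smaller entry $U_{11}$. Under the other matrix, $a_1$ is the unique best response to $p$, so $p_1$ can be increased. An optimal commitment has $p_1$ equal to the optimal value, so no strategy is optimal under both matrices.

Fix the algorithm's randomness. Suppose that $\mathcal E$ holds and that the algorithm succeeds on $U$ without querying a near-tie. Then it gives the same output on $U'$, and fails there. Since the pairing preserves probabilities, this case has probability at most $1/10$. Failure on $U$ also has probability at most $1/10$. So a near-tie is queried with probability at least $0.44-0.2>1/5$. ∎

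**Proof of Theorem 5.1, part 2.** Fix $p$ with $p_1>0$ and fix $k\ne1$. Given all the other entries of $U$, at most three values of $U_{11}$ satisfy $|p\cdot W^{1k}|\le p_1$. So $p$ is a near-tie with probability at most $3n2^{-L}$.

Let $Z$ be the number of strategies of bit-complexity at most $B$. If an algorithm learns random SGs with such queries, then Lemma 5.5 and (1) give
$$Z\ge\frac{2^L}{15n}\ge2^{L/2}.$$
Each entry takes at most $2^{2B}$ values, so $Z\le2^{2Bm}$ and $B\ge L/(4m)$.

Moreover, every positive entry exceeds $2^{-B}$, so there are at most $2^B$ of them. Hence $Z\le(m2^{2B}+1)^{2^B}$, and so $2^B(2B+\log_2m+1)\ge L/2$. If $L\ge m^\epsilon$ and $m$ is large, this gives $B\ge(\epsilon/2)\log_2m$. ∎

**Proof of Theorem 5.2, part 2.** Given a dimension $d$, let $L:=d^2$, $q:=2^d$, and $B:=L^{1/2-\epsilon}=d^{1-2\epsilon}$. We solve the problem SIS of Fact C.3 with $m+d$ columns and $\beta:=(d+1)2^B$.

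Let $[A'\,|\,A'']$ be the input, where $A''$ is a $d\times d$ matrix. With probability more than $1/4$, the matrix $A''$ is invertible modulo $2$, and hence modulo $q$. In that case, $A:=(A'')^{-1}A'$ is uniform in $\mathbb Z_q^{d\times m}$. Represent its entries in $\{0,\dots,q-1\}$, and index its rows by $t=0,\dots,d-1$.

Draw $k$ uniformly from $\{2,\dots,n\}$. Draw all the columns of $U$ other than the $k$-th uniformly, and set
$$U_{ik}:=\Big(U_{i1}-\sum_{t=0}^{d-1}A_{ti}q^t\Big)\bmod2^L.$$
Since $q^d=2^L$, the matrix $U$ is uniform and independent of $k$.

Simulate the learner on $U$, with the leader's utility of Lemma 5.5. With probability at least $1/(5n)$, it makes a query $x\in\mathbb Z_{\ge0}^m$ with
$$0<\|x\|_1\le2^B\qquad\text{and}\qquad|x\cdot W^{1k}|\le2^B.$$
We know $U$, so we can recognize such a query.

Let $\kappa_0:=-x\cdot W^{1k}$. By the construction of $U$,
$$\kappa_0+\sum_{t=0}^{d-1}(Ax)_t\,q^t\equiv0\pmod{q^d}.$$
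Define the carries $\kappa_{t+1}:=((Ax)_t+\kappa_t)/q$ for $t=0,\dots,d-1$. By induction on $t$, the congruence shows that they are integers. They also satisfy
$$|\kappa_{t+1}|\le\frac{(q-1)2^B+2^B}q=2^B.$$
With $\kappa:=(\kappa_0,\dots,\kappa_{d-1})$, we get $Ax+\kappa\equiv0\pmod q$, that is, $A'x+A''\kappa\equiv0\pmod q$. The vector $(x,\kappa)$ is nonzero and has length at most $\beta$.

We have solved SIS in polynomial time with probability at least $1/(20n)$, which is non-negligible. Since $q/\beta$ is superpolynomial in $d$, Fact C.3 applies. It yields an algorithm for $\mathrm{SIVP}_\gamma$ with $\gamma=\beta\cdot\mathrm{poly}(d)$, which is at most $2^{d^{1-\epsilon}}$ for large $d$. ∎

### B.4 Proof omitted from Section 5.3

**Proof of Theorem 5.6.** Every integer vector with entries in $(-2^L,2^L)$ is the vector $W^{12}$ of some fixed-point SG. We first derive two consequences of identifiability.

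*$W$ is $3mQ$-spanned.* Otherwise, Fact C.2 gives an integer vector $v$, not a multiple of $W$, with $\|v-tW\|_2<1/(3Q)$ for some real $t$. By changing the sign of $v$ and adding an integer multiple of $W$, we may assume that $t\in[1/2,1]$. Then $\|v\|_\infty\le\|W\|_\infty$.

For an integer vector $x$ with $\|x\|_1\le Q$, we have $|x\cdot v-t\,x\cdot W|<1/3$. If $x\cdot W=0$, then $x\cdot v=0$, since it is an integer. Otherwise $|t\,x\cdot W|\ge1/2$, so $x\cdot v$ and $x\cdot W$ have the same sign. This contradicts identifiability.

*$W$ is balanced.* Let $W_+:=\max_iW_i>0$ and $W_-:=\max_i(-W_i)>0$. Suppose that $W_->QW_+$, and add $1$ to a most negative entry of $W$. Every $x\in\mathbb Z_{\ge0}^m$ with $\|x\|_1\le Q$ that uses this row has a negative inner product both before and after the change. The other inner products do not change. The new vector is not a multiple of $W$, which again contradicts identifiability. By symmetry, $W_+$ and $W_-$ are within a factor $Q$ of each other.

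*The algorithm.* Find a row $i$ such that $\texttt{Oracle}(2Qe_i+e_{i'})=a_1$ for all rows $i'$. A row with $W_i=W_+$ passes this test. Any row that passes it satisfies
$$W_i\ge\frac{W_-}{2Q}\ge\frac{\|W\|_\infty}{2Q^2}.$$
Take it as the first pivot, and find the second pivot symmetrically. Then apply Lemma 5.3 with $d=m$, $\Gamma=2Q^2$, and $R=3mQ$. The choices $\alpha=1$ and $\alpha=2^m$ give the two claims. ∎

## C Results on Lattices

For a lattice $\Lambda$, let $\lambda_t(\Lambda)$ be its $t$-th successive minimum and let $\Lambda^*$ be its dual.

**Fact C.1** (Lenstra et al. [1982]). *Given a rational basis of a lattice of rank $d$, one can compute in polynomial time a basis whose $t$-th vector has length at most $2^{(d-1)/2}\lambda_t$, for every $t$.*

The subroutine `Reduce` applies this to the vectors $(e_i,\hat w_i/\eta)\in\mathbb Q^{d+1}$.

**Fact C.2** (Banaszczyk [1993]). *Every lattice $\Lambda$ of rank $s$ satisfies $\lambda_s(\Lambda)\,\lambda_1(\Lambda^*)\le s$. In particular, if a nonzero $W\in\mathbb Z^d$ is not $R$-spanned, then there are $v\in\mathbb Z^d$, not a real multiple of $W$, and $t\in\mathbb R$ with $\|v-tW\|_2<d/R$.*

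For the second statement, take $\Lambda=\mathbb Z^d\cap W^\perp$. Its dual is the orthogonal projection of $\mathbb Z^d$ onto $W^\perp$.

The *short integer solution* problem (SIS) has parameters $d,M,q,\beta$. Given a uniform $A\in\mathbb Z_q^{d\times M}$, it asks for a nonzero $x\in\mathbb Z^M$ with $Ax\equiv0\pmod q$ and $\|x\|_2\le\beta$.

**Fact C.3** (Ajtai [1996], Micciancio and Regev [2007]; in this form, Peikert [2016], Theorem 4.1.2). *Let $M=\mathrm{poly}(d)$ and $\beta>0$, and let $q\ge\beta\cdot\mathrm{poly}(d)$ for a sufficiently large polynomial. A polynomial-time algorithm that solves SIS with non-negligible probability yields a randomized polynomial-time algorithm for $\mathrm{SIVP}_\gamma$ on every $d$-dimensional lattice, for some $\gamma=\beta\cdot\mathrm{poly}(d)$.*
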